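\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{Prob}{Problem}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Order-Optimal Bandwidth of Homogeneous Multicast Edge Computing Systems: Caching and Computing Gains Multiply under Tight Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server multicasts to $K$ devices, each of which can cache data and can compute the output of a task from its input. We determine the minimum average bandwidth over all coded caching, delivery and computing policies, up to universal constant factors in bandwidth and cache size. The result covers every common popularity distribution, every per-slot energy budget and every deadline no shorter than the computing latency. It assumes identical devices, equal-size tasks that can be split into blocks, parallel evaluation of blocks with a fixed latency and, for the converse, black-box task functions. For uniform popularity, outputs larger than inputs, and caches holding at most a tenth of the inputs, we obtain the order of the bandwidth gain at the given cache size. Under a sufficiently tight deadline, it is the \emph{product} of a coded caching gain and a computing gain, up to an explicit saturation level. The product is attained by a zigzag-coded placement with exponentially many blocks per task, in which devices compute pieces of tasks that nobody has requested. For large libraries and sufficiently tight deadlines, uncoded placement attains only the \emph{sum} of the two gains and can lose a factor $\Omega(\sqrt K)$.
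\end{abstract}

\section{Introduction}

\subsection{Motivation}
A mobile device that needs a rendered view can download it, read it from its cache, or compute it from a smaller input. The exchange rate among these three resources is a basic question of mobile edge computing (MEC) \cite{3C}.

Sun, Chen, Tao and Liu \cite{source} posed this question for a multicast link. They serve each request by one of four routes: a cached output, a cached input, a downloaded input or a downloaded output. In their symmetric scenario, the gain of multicast over unicast does not depend on caching or computing. Moreover, when the deadline makes downloading an input unprofitable, energy is useless beyond the amount needed to compute a device's own cached requests.

These conclusions concern four particular routes. The system allows much more: inputs and outputs can be coded together, and a device can compute data in order to cancel interference. Converse bounds from coded caching do not cover such policies, because computing creates side information \emph{after} the requests are known. This paper finds the tradeoff when all these policies are allowed.

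\subsection{Contribution}
We consider $F$ tasks with input size $I$ and output size $O=\alpha I$, and $K$ identical devices with cache size $C=\beta_cFO$. A device has energy for $\beta_e$ tasks per slot. Because computing takes time, only the first fraction $\theta$ of the transmission arrives early enough to be computed on. Tasks are divisible into blocks that can be evaluated in parallel, and the lower bounds treat the task functions as black boxes. We answer three questions.

1) \textbf{What is the minimum bandwidth over all policies?}

Theorem~\ref{main} gives an explicit formula with one term per task, for an arbitrary popularity distribution shared by the devices. It is tight up to universal factors in bandwidth and cache size, with no slack in energy or deadline. The converse allows nonlinear codes and adaptive computation of any task.

2) \textbf{How do the gains from caching and computing combine?}

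Let the popularity be uniform, $\alpha>1$ and $\alpha\beta_c\le1/10$. Let $\bar K$ be the mean number of distinct requests. For a tight deadline, $\theta\le\min\{1+\beta_e,\alpha\}/\alpha^2$, the gain over plain multicast of the outputs is
\begin{equation}\label{product}
\frac{B_{MEC}}{B^*}=\Theta\Big(\min\big\{(1+\beta_e)(1+\bar K\beta_c),\ 1+\bar K\alpha\beta_c\big\}\Big).
\end{equation}
Here and below, $\Theta$ and $\Omega$ hide universal constants only. Thus energy multiplies the coded caching gain $1+\bar K\beta_c$, until a cached input is worth as much as a cached output. Theorem~\ref{sym} gives the gain for all other deadlines as well.

3) \textbf{How much is gained by coding the cache contents?}

In the same symmetric scenario, let $F\ge K^2$ and $\theta\le1/(\alpha K)$. Theorem~\ref{unc} shows that uncoded placement replaces the product in \eqref{product} by the sum $1+\beta_e+\bar K\beta_c$. The loss can be of order $\sqrt K$. Without computing, the corresponding loss is at most a factor of about two \cite{yma}.

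\subsection{Related Works}
\textit{Communications and Caching Model.} Coded caching is due to Maddah-Ali and Niesen \cite{man,dec}. Arbitrary popularity was treated in \cite{ji,zhang}. We use the delivery scheme of \cite{dec} and the popularity-threshold idea of \cite{ji,zhang}. Our converse extends the cut-set argument of \cite{man}, which reuses the same caches over several request states.

\textit{Communications and Computing Model.} Coded distributed computing uses redundant computation to create side information \cite{cdc}, and \cite{yan} accounts for storage and computation separately. There the assignment of results to nodes is known at placement time, whereas our caches must be filled before the requests arrive.

\textit{Communications, Computing and Caching Model.} The tradeoff was studied for one device in \cite{vr} and for uncoded multicast in \cite{source}. The closest coded work is by Li, Chen and Tao \cite{li}. They optimize within a family of schemes that apply the placement of \cite{man} either to inputs or to outputs, with each device computing only its own request. We know of no earlier converse over all policies for this system.

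\textit{Coding for Limited Access.} Our parities adapt the zigzag codes of Tamo, Wang and Bruck \cite{zigzag}, which rebuild a disk by reading a small fraction of every other disk; see also \cite{perm}. Evaluating linear functions of stored data with little access or download is studied in \cite{rrt,sw}. The new requirement here is that all devices must recover interference terms that fit one common multicast message. Our proof of Lemma~\ref{cut} uses the compression method for oracle algorithms \cite{gt}. Products of redundancy and probe count also occur in lower bounds for systematic data structures \cite{gm}.

Section II describes the model, and Section III states the problem and a cut-set bound. Section IV constructs an order-optimal policy. Sections V and VI evaluate the gains, and Section VII concludes. The lower bounds are proved in the appendices.

\section{System Model}

\subsection{Task and Request Models}
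Let $\cF=\{1,\dots,F\}$ be the tasks and $\cK=\{1,\dots,K\}$ the devices. The sizes $I$, $O$ and $C$ are positive rationals measured in units of $n$ bits, with $n\to\infty$. Put
\[
\alpha=O/I,\qquad M=C/O,\qquad \beta_c=M/F.
\]
As in the data-partition model of MEC \cite{mao}, each task consists of $L$ blocks. The policy chooses $L$ independently of $n$, and $n$ runs over suitable multiples. Block $b$ of task $f$ has an input $X_{f,b}$ of $nI/L$ bits and an output $Y_{f,b}=\varphi_{f,b}(X_{f,b})$ of $nO/L$ bits.

The inputs are independent and uniform. The maps $\varphi_{f,b}$ are independent uniformly random functions, independent of the inputs. This black-box assumption prevents a decoder from computing a task without paying for it. It is needed only for the lower bounds: our schemes work without error for all inputs and all functions.

The request state is $\A=(A_k)_{k\in\cK}$. Its entries are independent, with $\Pr\{A_k=f\}=P_f$ and $P_1\ge\dots\ge P_F>0$. Write
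\[
\pi_f=1-(1-P_f)^K,\qquad \bar K=\sum_{f}\pi_f .
\]
Thus $\pi_f$ is the probability that some device requests $f$.

\subsection{Caching and Computing Models}
Before $\A$ is known, each device stores $nC$ bits. These may be any function of the inputs and of the complete tables of the maps $\varphi_{f,b}$.

A slot lasts $\tau$ seconds. In an \emph{evaluation}, a device chooses $(f,b,x)$ and obtains $\varphi_{f,b}(x)$ after a latency $T_c\le\tau$. Evaluations may overlap in time. A device can afford $\beta_eL$ evaluations per slot, where $\beta_e\ge0$ is rational. As usual in information theory, coding operations are not charged. Define
\[
\theta=1-T_c/\tau,\qquad \delta=\max\{1-\beta_e,0\},\qquad q=\max\{1,\beta_e\}.
\]
In the notation of \cite{source}, $T_c=Iw/f_1$ and $\beta_e=\bar E/(\mu Iwf_1^2)$. Unlike \cite{source}, we split tasks into blocks and impose the energy limit in every slot; Remark~\ref{avg} treats an average limit. We also allow $\beta_e>1$, which describes a batch processor whose latency does not depend on the batch size.

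\subsection{Service Mechanism}
All devices learn $\A$ at the start of the slot. The server, which knows all inputs and functions, broadcasts an arbitrary message of $\lfloor nO\ell(\A)\rfloor$ bits at a constant rate during the slot. We call $\ell(\A)$ the \emph{load}.

A device may choose each evaluation from its cache, $\A$, the bits received so far and its earlier results. At time $\tau$, device $k$ must produce all output blocks of $A_k$. An evaluation started after time $\theta\tau$ returns too late, and we disregard it. Hence evaluations depend only on the first fraction $\theta$ of the message.

A \emph{policy} consists of $L$, the function $\ell$, and deterministic encoders and decoders for each $n$. It is \emph{feasible} if the error probability tends to zero for every device and state.

\subsection{Multicast Transmission Model}
The devices have a common signal-to-noise ratio. A load $\ell$ therefore needs bandwidth $nO\ell/(\tau\log_2(1+\mathrm{SNR}))$, and ratios of bandwidths equal ratios of loads. Multicasting each requested output once has mean load $\bar K$. We denote its mean bandwidth by $B_{MEC}$.

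\section{Problem Formulation and Analysis}

\begin{Prob}[Bandwidth Minimization over All Policies]
Find $R^*(C)$, the infimum of $\E\,\ell(\A)$ over all feasible policies with cache size $C$. The corresponding bandwidth is $B^*$.
\end{Prob}

Call an evaluation of $\varphi_{f,b}$ a \emph{hit} on block $(f,b)$ if its argument is $X_{f,b}$. The input of a block that is hit must be paid for by the caches or the early part of a message. The output of a requested block that is not hit must be paid for by the caches or a whole message. The next lemma makes this precise.

\begin{lemma}[Cut-Set Bound with Computing]\label{cut}
For every feasible policy there are sets of blocks $H(k,\A)$, each of size at most $\beta_eL$, with the following property. Let $\cP$ be a set of pairs $(k,\A)$ that involves at most $s$ devices and only states from a list $\A^1,\dots,\A^t$. Let $H$ be the union of $H(k,\A)$ over $\cP$, and let $D$ be the set of all blocks of the tasks $A_k$ with $(k,\A)\in\cP$. Then
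\begin{align}
|H|/L&\le\alpha\Big(sM+\theta\sum\nolimits_j\ell(\A^j)\Big),\label{cutin}\\
|D\setminus H|/L&\le sM+\sum\nolimits_j\ell(\A^j).\label{cutout}
\end{align}
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

Hits outside $D$ do not weaken \eqref{cutout}. To use this, we will take $D$ inside a random sub-library of density about $1/q$. The policy does not know this sub-library, so most of a device's hits on other tasks miss it.

\section{Order-Optimal Policy Design}

For $m>0$, define
\[
\lambda_f(m)=\min\{\pi_f,1/m\}\,\mathbf 1(f>m).
\]
For $\alpha\le1$, put $\Phi(C)=\sum_f\lambda_f(C/O)$. For $\alpha>1$, put $\Phi(C)=\sum_f\min\{\rho_f^I,\rho_f^O\}$, where
\begin{equation}\label{prices}
\rho^I_f=\frac{\lambda_f(C/I)}{\alpha\theta}+\delta\,\lambda_f\Big(\frac{C}{\delta O}\Big),
\qquad
\rho^O_f=\lambda_f(C/I)+\frac{\lambda_f(C/O)}{q}.
\end{equation}
Terms with a factor $\delta$ are omitted when $\delta=0$. For $\theta=0$, we read $0/0$ as $0$ and $y/0$ as $\infty$ if $y>0$. The price $\rho_f^I$ corresponds to delivering inputs for the blocks that the device can afford to compute. The price $\rho_f^O$ corresponds to transmitting only coded outputs.

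\begin{theorem}[Communication, Caching and Computing Tradeoff]\label{main}
For all parameters and popularity distributions in the model of Section II,
\[
10^{-5}\,\Phi(6C)\le R^*(C)\le4\,\Phi(C/6).
\]
\end{theorem}

We have not optimized the constants. The lower bound is proved in Appendix B, and the rest of this section proves the upper bound.

\subsection{Policies with Uncoded Placement}
We first recall the scheme of \cite{dec}, with exact proportions in place of random ones. Fix a set $\cN$ of $N$ tasks and a rational $m>0$, and put $x=\min\{1,m/N\}$. Split the blocks of every task in $\cN$ in the same way into parts indexed by $\cT\subseteq\cK$. Part $\cT$ holds a fraction $x^{|\cT|}(1-x)^{K-|\cT|}$ of the blocks, and $Y_{f,\cT}$ denotes its outputs. Device $k$ \emph{owns} the parts with $k\in\cT$. These form a fraction $x$ of each task.

To serve a group $\cK'$ of devices with requests in $\cN$, send
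\[
\bigoplus_{j\in\cS\cap\cK'}Y_{A_j,\cS\setminus\{j\}}
\]
for each $\cS\subseteq\cK$ that meets $\cK'$. A member of the group can decode from its owned parts of the tasks requested in $\cK'$. By the binomial theorem, the load is
\begin{equation}\label{base}
\frac{1-x}{x}\Big(1-(1-x)^{|\cK'|}\Big)\le\frac{1-x}{x}\le\frac Nm .
\end{equation}

\begin{lemma}\label{simple}
\emph{(a)} Suppose that each task in a set $\cG$ has a data item of size $S$, to be delivered to the devices requesting it. Cache size $2mS$ suffices for mean load at most $(S/O)\sum_{f\in\cG}\lambda_f(m)$, without computing.

\emph{(b)} If $\beta_e\ge1$, the $K_{\cN}$ devices with requests in $\cN$ can be served with cache size $mI$ and load at most $N/m+2K_{\cN}/\beta_e$. All evaluations start at time $0$.
\end{lemma}
\begin{proof}
(a) Store the items with $f\le m$ in full. Apply the scheme above to the remaining items with $\pi_f>1/m$, storing the owned parts. Multicast any other item when it is requested.

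(b) Store the inputs of the owned parts. Split the requesting devices into $\lceil K_{\cN}/g\rceil$ groups of size at most $g=\lfloor\beta_e/x\rfloor\ge\beta_e/(2x)$. Each device evaluates its owned parts of the tasks requested in its group, which takes at most $gxL\le\beta_eL$ evaluations. The load is at most $(1+K_{\cN}/g)(1-x)/x\le N/m+2K_{\cN}/\beta_e$.
\end{proof}

\subsection{A Policy with Zigzag-Coded Placement}
In Lemma~\ref{simple}(b), a device computes every term that it cancels, so a message can serve only about $\beta_e$ devices. But the device needs only the sum of these terms. We now use a few cached parities to recover that sum without computing its terms.

\begin{theorem}[Computing Multiplies the Cache]\label{zig}
Let $r\ge1$ be an integer and let $m$ be rational with $0<m\le\beta_er$. All requests for a set $\cN$ of $N$ tasks can be served with cache size $mI+(r-1)O$ and load at most $N/m$ in every state. All evaluations start at time $0$. In particular, for $\beta_e>0$ and every $K$, $\theta$ and popularity,
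\begin{equation}\label{zigbound}
R^*(C)\le\frac1{\beta_c}\Big(\frac1{\beta_e}+\frac1\alpha\Big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Placement.} Use the parts of Section IV-A. Split each part into $r^{KN}$ equal pieces, indexed by vectors $v\in\mathbb Z_r^{\cK\times\cN}$. Write $Y_{f,\cT}(v)$ for the outputs of a piece, and $e_{j,f}$ for the unit vectors. For each device $k$, set $\cT\subseteq\cK$, vector $v$ and $i\in\mathbb Z_r$, define
\begin{equation}\label{parity}
Z_{k,\cT}(v,i)=
\begin{cases}
\displaystyle\bigoplus_{f\in\cN}Y_{f,\cT}(v+ie_{k,f}),&k\in\cT,\\[3mm]
\displaystyle\bigoplus_{j\in\cT}\bigoplus_{f\in\cN}Y_{f,(\cT\cup\{k\})\setminus\{j\}}(v+ie_{j,f}),&k\notin\cT.
\end{cases}
\end{equation}
Every term belongs to a part owned by $k$ and has the size of a piece of part $\cT$. Device $k$ stores the inputs of its owned parts, of total size $xNI\le mI$. It also stores all $Z_{k,\cT}(v,i)$ with $i\ne0$. For each $i$ these have total size at most $O$, so the cache size is as claimed.

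\emph{Computing.} If a device requests a task outside $\cN$, replace its request in the formulas below by a fixed task of $\cN$. Such a device need not compute or decode. Let
\[
\cV=\Big\{v:\ \sum_{j\in\cK}v_{j,A_j}=0\Big\}.
\]
This subgroup contains a fraction $1/r$ of all vectors. Device $k$ evaluates all its owned pieces with index in $\cV$, for all tasks in $\cN$. This takes $xNL/r\le\beta_eL$ evaluations, all on cached inputs.

\emph{Delivery.} For each nonempty $\cS\subseteq\cK$, each $v\in\cV$ and each $i\in\mathbb Z_r$, send
\begin{equation}\label{msg}
\bigoplus_{j\in\cS}Y_{A_j,\cS\setminus\{j\}}(v+ie_{j,A_j}).
\end{equation}
There are $r|\cV|=r^{KN}$ such sums for each $\cS$. Hence the load equals \eqref{base} with $\cK'=\cK$, and is at most $N/m$.

\emph{Decoding.} Fix $\cT$, $v\in\cV$ and $i$. Device $k$ knows $Z_{k,\cT}(v,i)$: it is cached if $i\ne0$, and all its terms have been evaluated if $i=0$. Whenever $f\ne A_j$, the vector $v+ie_{j,f}$ lies in $\cV$. The device has therefore evaluated all these terms of \eqref{parity}, and it removes them.

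If $k\in\cT$, what remains is $Y_{A_k,\cT}(v+ie_{k,A_k})$. If $k\notin\cT$, what remains is the sum of the terms with $j\ne k$ in \eqref{msg} for $\cS=\cT\cup\{k\}$. Subtracting it from that message again gives $Y_{A_k,\cT}(v+ie_{k,A_k})$. The map $(v,i)\mapsto v+ie_{k,A_k}$ is a bijection from $\cV\times\mathbb Z_r$ onto $\mathbb Z_r^{\cK\times\cN}$, so the device recovers every piece of its output.

For \eqref{zigbound}, take $\cN=\cF$, $y=C/(O+\beta_eI)$, $m=\beta_ey$ and $r=\lceil y\rceil$. Then $mI+(r-1)O\le C$, and $F/m$ is the right side of \eqref{zigbound}.
\end{proof}

\begin{remark}
Decoding takes $\mathcal O(KN)$ XOR operations per output bit, whatever the cost of the task function. The number of blocks is $r^{KN}$ times that of Section IV-A, so the scheme is not a practical design as it stands.
\end{remark}

\begin{remark}
Suppose that the tasks fall into groups of $\nu$ that share an input block by block, as views of one scene might. Each owned input is then stored once, and \eqref{zigbound} holds with $\nu\alpha$ in place of $\alpha$, even if $I>O$. The evaluations use only cached data, so a sequential processor that completes $\beta_e$ tasks per slot suffices. We claim no converse for this variant.
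\end{remark}

\subsection{Combining the Policies}
We show that cache size $6C$ suffices for mean load $4\Phi(C)$. For $\alpha\le1$, apply Lemma~\ref{simple}(a) to the outputs with $m=C/O$. For $\alpha>1$, we divide the tasks into classes. Each class has its own cache space and messages, and a device computes only for the class of its request.

\emph{Tasks with $\rho_f^I\le\rho_f^O$.} Apply Lemma~\ref{simple}(a) to the inputs of the first $(1-\delta)L$ blocks, with $m=C/I$. Apply it also to the outputs of the other $\delta L$ blocks, with $m=C/(\delta O)$. This uses cache size at most $4C$, or $2C$ if $\delta=0$.

Send the input messages first. If their load is $\ell_I$ and all other messages, of all classes, have load $\ell_O$, pad the transmission to load $\ell_I/\theta+\ell_O$. The inputs then arrive by time $\theta\tau$, and the device evaluates them within its budget. If $\theta=0$, every task of this class has $f\le C/I$, so $\ell_I=0$. The class contributes at most $\sum\rho_f^I$ to the mean load.

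\emph{Tasks with $\rho_f^O<\rho_f^I$.} If $\beta_e<1$, then $q=1$. Lemma~\ref{simple}(a) on the outputs uses cache size $2C$ and contributes at most $\sum\rho_f^O$.

If $\beta_e\ge1$, then $\delta=0$. Since $\rho_f^I>0$, each of these tasks has $f>C/I>C/O$. Put $r=\lfloor C/O\rfloor+1$ and use three classes.
\begin{itemize}
\item If $\pi_f\le I/C$, multicast the output on request. The cost is $\pi_f\le\rho_f^O$.
\item If $I/C<\pi_f\le1/(2r)$, use Lemma~\ref{simple}(b) with $m=C/I$. Here $KP_f\le-\ln(1-\pi_f)\le2\pi_f$ and $\pi_f\le O/C$. The cost per task is at most $I/C+4\pi_f/\beta_e\le4\rho_f^O$.
\item If $\pi_f>\max\{I/C,1/(2r)\}$, use Theorem~\ref{zig} with $m=\min\{C/I,\beta_er\}$. Here $1/r\le2\min\{\pi_f,O/C\}$. The cost per task is at most $I/C+1/(\beta_er)\le2\rho_f^O$.
\end{itemize}
These three classes use cache size at most $3C$. In every case the total cache size is at most $6C$, which proves the upper bound of Theorem~\ref{main}.

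\section{Bandwidth Gain Analysis}
In this section $P_f=1/F$, so $\bar K=F(1-(1-1/F)^K)$. Write $G(y)=1+\bar Ky$.

\subsection{Bandwidth Gain from Caching and Computing}

\begin{theorem}[Symmetric Scenario]\label{sym}
Let the popularity be uniform, $\alpha>1$ and $\alpha\beta_c\le1/10$. For all $K$, $F$, $\beta_e$ and $\theta$,
\begin{equation}\label{symlaw}
\frac{B^*}{B_{MEC}}=\Theta\left(\min\left\{\frac1{\alpha\theta\,G(\alpha\beta_c)}+\frac{\delta}{G(\beta_c/\delta)},\ \ \frac1{G(\alpha\beta_c)}+\frac1{(1+\beta_e)G(\beta_c)}\right\}\right).
\end{equation}
In particular, \eqref{product} holds if $\theta\le\min\{1+\beta_e,\alpha\}/\alpha^2$ or $\theta\le1/(\alpha K)$.
\end{theorem}
\begin{proof}
Appendix C proves the theorem and Remarks~\ref{sharp} and~\ref{avg}.
\end{proof}

\begin{remark}[Loose deadline]
If $\theta\ge1/2$ and $\beta_e\ge1$, the gain in Theorem~\ref{sym} is $\Theta(\alpha G(\alpha\beta_c))$. Without computing it is $\Theta(G(\beta_c))$. When $\bar K\beta_c\ge1$, computing is therefore worth a factor of order $\alpha^2$, since it shrinks both the transmitted and the cached data.
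\end{remark}

\begin{remark}[Tight deadline]\label{sharp}
For $\alpha\theta\le1$ and $\beta_e\ge\alpha\beta_c$, the four-route bandwidth ratio is $1-\alpha\beta_c$ \cite[Theorem 1]{source}, which does not depend on the energy. In contrast, wherever \eqref{product} applies with $1\le\beta_e\le\alpha$ and $\bar K\beta_c\ge1$,
\[
R^*\,\beta_c\,\beta_e=\Theta(1).
\]
The constants are moderate in large systems. Let $\theta=0$ and $\beta_e\ge1$. Let first $K\to\infty$, and then $M\to\infty$, $\alpha\beta_c\to0$ and $\beta_e/\alpha\to0$. Then $1/27-o(1)\le R^*\beta_c\beta_e\le1+o(1)$.
\end{remark}

\begin{remark}[Average energy]\label{avg}
For $\beta_e\ge1$, Theorem~\ref{sym} also holds if each device has a budget that depends on $\A$ and has mean at most $\beta_e$.
\end{remark}

\subsection{Bandwidth Gain from Coded Placement}
A placement is \emph{uncoded} if each cache consists of input and output bits at fixed positions. Let $B^*_{unc}$ be the minimum bandwidth under this restriction, with delivery and computing unrestricted.

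\begin{theorem}[Uncoded Placement Only Adds the Gains]\label{unc}
Under the assumptions of Theorem~\ref{sym}, let $F\ge K^2$ and $\theta\le1/(\alpha K)$. Then
\[
\frac{B_{MEC}}{B^*_{unc}}=\Theta\Big(\min\big\{1+\beta_e+\bar K\beta_c,\ 1+\bar K\alpha\beta_c\big\}\Big).
\]
If moreover $K>1$ is a square, $\alpha=\beta_e=\sqrt K$ and $\beta_c=1/(10\sqrt K)$, then $B^*_{unc}/B^*=\Omega(\sqrt K)$.
\end{theorem}
\begin{proof}
The proof is in Appendix D.
\end{proof}

\section{Numerical Results}
Table~\ref{tab} evaluates the load formulas for $K=F=1000$, $\alpha=10$, $\beta_c=0.01$, $\theta=0$ and uniform popularity. The fourth row uses \eqref{base} with $x=0.1$ and groups of $10\beta_e$ devices. At $\beta_e=10$, caching outputs and directly computing the interference each give a load of about $90$. Zigzag-coded placement gives at most $20$ with the same cache and energy.

\begin{table}[h]
\caption{Loads, rounded to the nearest integer}\label{tab}
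\centering
\begin{tabular}{lcccc}
\hline
Policy&$\beta_e=2$&$\beta_e=5$&$\beta_e=10$&$\beta_e=20$\\
\hline
Plain multicast of outputs&632&632&632&632\\
Best four-route policy \cite{source}&569&569&569&569\\
Coded caching of outputs \cite{man}&90&90&90&90\\
Computing the interference, Lemma~\ref{simple}(b)&395&179&90&45\\
Zigzag-coded placement, bound \eqref{zigbound}&60&30&20&15\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For identical devices and equal-size divisible black-box tasks, we have characterized the tradeoff among communication, caching and computing up to constant factors in bandwidth and cache size. Under the assumptions of Section V:
\begin{itemize}
\item with a loose deadline and $\beta_e\ge1$, coded caching of the inputs is order-optimal;
\item with a tight deadline, the caching and computing gains multiply until they reach $1+\bar K\alpha\beta_c$;
\item uncoded placement can lose a factor of order $\sqrt K$.
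\end{itemize}
Sharp constants, heterogeneous devices, and the number of blocks needed for the product gain are not settled here.

\section*{Appendix A: Proof of Lemma~\ref{cut}}
Generate the tasks as follows. Draw uniform inputs $X$, uniform outputs $Y$ and uniformly random functions $\psi_{f,b}$, all independently. Let $\varphi_{f,b}$ equal $Y_{f,b}$ at $X_{f,b}$ and agree with $\psi_{f,b}$ elsewhere. Then $(X,\varphi)$ has the distribution of Section II.

Fix $\cP$. It suffices to take $s$ equal to its number of devices and to list each of its states once. Put $\Lambda=\sum_j\ell(\A^j)$. The \emph{trace} records, for each pair in $\cP$, the sequence of blocks evaluated and which evaluations are hits. The number of possible traces does not depend on $n$. Fix a trace, and let $H$ be its set of hit blocks.

Condition on $(\psi,Y)$. Whenever the trace occurs, we can replay all evaluations from the $s$ caches and the first fraction $\theta$ of each message. A hit is answered from $Y$, and any other evaluation from $\psi$. The replay reveals $X_H$. So on this event $X_H$ takes at most $2^{n(sC+\theta O\Lambda)}$ values. Since $X_H$ is uniform under the conditioning,
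\[
\Pr\{\text{the trace occurs}\}\le2^{\,n(sC+\theta O\Lambda-|H|I/L)}.
\]

Next condition on $(\psi,X,Y_H)$. Whenever the trace occurs, the caches and the whole messages determine the decoded outputs. If there is no error, they determine $Y_{D\setminus H}$, which is uniform under the conditioning. Hence
\[
\Pr\{\text{the trace occurs without error}\}\le2^{\,n(sC+O\Lambda-|D\setminus H|O/L)}.
\]

Thus a trace that violates \eqref{cutin} or \eqref{cutout} occurs without error with vanishing probability. There are finitely many sets $\cP$ and traces, and the error probability vanishes. With probability tending to one, both inequalities therefore hold for all $\cP$ at once. Fix such a realization, and let $H(k,\A)$ be the set of blocks hit by device $k$ in state $\A$.\qed

\section*{Appendix B: Proof of the Lower Bound in Theorem~\ref{main}}
Fix a feasible policy with mean load $R$, and the sets given by Lemma~\ref{cut}.

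\subsection*{Step 1: Averaging over the devices}
For a permutation $\omega$ of $\cK$, let $\omega\A$ be the state in which device $\omega(k)$ requests $A_k$. If $f$ is requested in $\A$, let $k(\A,f)$ be the first device requesting it. Let $h(\A,f,f')$ be the fraction of the blocks of $f'$ that lie in $H(\omega(k(\A,f)),\omega\A)$, averaged over all $\omega$. Let $\bar\ell(\A)$ be the average of $\ell(\omega\A)$. Then
\[
\sum_{f'}h(\A,f,f')\le\beta_e,\qquad \E\,\bar\ell(\A)=R.
\]

Take states $\A^1,\dots,\A^t$ and disjoint sets $\cD_1,\dots,\cD_t$, where $\cD_j$ consists of at most $s$ tasks requested in $\A^j$. Put $\cD=\bigcup_j\cD_j$ and $\bar\Lambda=\sum_j\bar\ell(\A^j)$. We claim that
\begin{align}
\sum_j\sum_{f\in\cD_j}h(\A^j,f,f)&\le\alpha(sM+\theta\bar\Lambda),\label{c1}\\
|\cD|-\sum_j\sum_{f\in\cD_j}\sum_{f'\in\cD}h(\A^j,f,f')&\le sM+\bar\Lambda,\label{c2}\\
|\cD|&\le(1+\alpha)sM+(1+\alpha\theta)\bar\Lambda.\label{c3}
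\end{align}
Choose a permutation $\omega_j$ that maps the devices $k(\A^j,f)$, $f\in\cD_j$, into $\{1,\dots,\min\{s,K\}\}$. For every $\omega$, the pairs $(\omega\omega_j(k(\A^j,f)),\omega\omega_j\A^j)$, over all $j$ and $f\in\cD_j$, involve at most $s$ devices. Apply Lemma~\ref{cut} to them and average over $\omega$.

The pairs request distinct tasks, so their hits on their own tasks are disjoint. This gives \eqref{c1}. A union bound on $|D\cap H|$ gives \eqref{c2}. Adding \eqref{cutin} and \eqref{cutout} gives \eqref{c3}.

\subsection*{Step 2: A random cut}
Let $u_f=\E[h(\A,f,f)\mid f\text{ is requested in }\A]$.

\begin{lemma}\label{sample}
Let $\cG\subseteq\cF$ and $0<p\le1$, and let $t\ge1$ be an integer. Put
\[
w_f=1-(1-\pi_f)^t,\quad W=p\sum_{f\in\cG}w_f,\quad U=p\sum_{f\in\cG}w_fu_f,\quad \Gamma=M\Big(1+\frac{4W}t\Big).
\]
Then
\begin{align}
U-W/8&\le\alpha\Gamma+\alpha\theta tR,\label{s1}\\
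7W/8-U-p\beta_eW&\le\Gamma+tR,\label{s2}\\
7\delta W/8&\le\Gamma+tR,\label{s3}\\
7W/8&\le(1+\alpha)\Gamma+(1+\alpha\theta)tR.\label{s4}
\end{align}
\end{lemma}
\begin{proof}
Assume that $\cG$ is nonempty. Draw $t$ independent request states. Assign each task that is requested at least once to one of the states requesting it, uniformly and independently of the other tasks. Task $f$ is assigned to $\A^j$ with probability $w_f/t$. Given this event, $\A^j$ is distributed as $\A$ conditioned on $f$ being requested.

Let $\xi_f$ indicate that $f$ is requested in a single state. For $f\ne f'$ we have $\mathrm{Cov}(\xi_f,\xi_{f'})\le0$, because $1-P_f-P_{f'}\le(1-P_f)(1-P_{f'})$. Using $1/(1+d)=\int_0^1y^d\,dy$, the probability that both tasks are assigned to $\A^j$ is
\[
\E[\xi_f\xi_{f'}]\int_0^1\!\!\int_0^1\big(\E[y^{\xi_f}z^{\xi_{f'}}]\big)^{t-1}dy\,dz\le\frac{w_f}t\cdot\frac{w_{f'}}t .
\]
The inequality holds because $\mathrm{Cov}(y^{\xi_f},z^{\xi_{f'}})=(1-y)(1-z)\,\mathrm{Cov}(\xi_f,\xi_{f'})\le0$.

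Now mark each task of $\cG$ with probability $p$, independently of everything else. Let $N_j$ count the marked tasks assigned to $\A^j$. Then $\E N_j=W/t$ and $\E[N_j(N_j-1)]\le(W/t)^2$. Put $s=\lceil4W/t\rceil$, so that $sM\le\Gamma$. Let $\cD_j$ consist of $\min\{N_j,s\}$ of these tasks, and discard the others.

Every integer $N$ satisfies $(N-2s)(N-2s+1)\ge0$, which gives
\[
\max\{N-s,0\}\le\frac{N(N-1)}{4s-2}\le\frac{N(N-1)}{2s}.
\]
So at most $W^2/(2st)\le W/8$ tasks are discarded in expectation. Hence $\E|\cD|\ge7W/8$, and the left side of \eqref{c1} has mean between $U-W/8$ and $U$. Also $\E\bar\Lambda=tR$. Taking expectations in \eqref{c1} and \eqref{c3} gives \eqref{s1} and \eqref{s4}. The left side of \eqref{c2} is at least $(1-\beta_e)|\cD|$, which gives \eqref{s3}.

For \eqref{s2}, consider the terms of \eqref{c2} with $f'\ne f$. Enlarge their sum to all marked assigned tasks $f$ and all marked tasks $f'\ne f$. The mark of $f'$ is independent of the states, the assignment and the mark of $f$. So this sum has mean at most $p\beta_eW$. The terms with $f'=f$ have mean at most $U$, and \eqref{s2} follows.
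\end{proof}

\subsection*{Step 3: Choosing the number of states}
\begin{lemma}\label{choose}
Fix $\cG$ and $p$, and let $0<\eta\le1$, $m>0$ and $R'\ge0$. Suppose that $\eta W\le m(1+4W/t)+tR'$ for every integer $t\ge1$, with $W$ as in Lemma~\ref{sample}. Let $\cE$ consist of the first $\lfloor2m/(\eta p)\rfloor$ tasks of $\cG$, or of all of $\cG$ if it has fewer. Then
\[
\sum_{f\in\cG\setminus\cE}\min\{\pi_f,1/m\}\le\frac{320}{\eta^2p}\,R'.
\]
\end{lemma}
\begin{proof}
Assume that $\cG\setminus\cE$ is nonempty, and let $\pi_*$ be the largest $\pi_f$ on it. Take $t=\lceil\max\{32m/\eta,\,2/\pi_*\}\rceil$. More than $2m/(\eta p)$ tasks of $\cG$ have $w_f\ge1-e^{-2}>4/5$, so $m\le5\eta W/8$. Also $4m/t\le\eta/8$. The hypothesis therefore gives $R'\ge\eta W/(4t)$.

The maximum defining $t$ is at least $2$, so $1/t\ge\min\{\eta/(48m),\pi_*/3\}$. For $f\in\cG\setminus\cE$ it follows that
\[
\frac{w_f}t\ge(1-e^{-1})\min\{\pi_f,1/t\}\ge\frac{\eta}{80}\min\{\pi_f,1/m\}.
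\]
Summing over these tasks proves the lemma.
\end{proof}

\subsection*{Step 4: Combining the bounds}
Apply Lemma~\ref{choose} to \eqref{s4} with $\cG=\cF$, $p=1$, $\eta=7/8$ and $m=2\max\{1,\alpha\}M$. This gives
\begin{equation}\label{b0}
\sum_f\lambda_f(6\max\{1,\alpha\}M)\le420(1+\alpha\theta)R,
\end{equation}
which proves the theorem for $\alpha\le1$.

Now let $\alpha>1$. Put $m_O=6M$, $m_I=6\alpha M$ and $\kappa=1/\max\{1,\alpha\theta\}$. Then
\begin{equation}\label{b1}
\kappa\sum_f\lambda_f(m_I)\le840R,\qquad \delta\sum_f\lambda_f(m_O/\delta)\le420R.
\end{equation}
The first bound follows from \eqref{b0}. For the second, divide \eqref{s3} by $\delta$ and apply Lemma~\ref{choose} with $\cG=\cF$, $p=1$, $\eta=7/8$ and $m=M/\delta$.

Define the nonincreasing sequence
\[
g_f=\min\Big\{\frac{\min\{\pi_f,1/m_I\}}{\alpha\theta},\ \frac{\min\{\pi_f,1/m_O\}}q\Big\}.
\]
At cache size $6C$, the prices \eqref{prices} satisfy
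\begin{equation}\label{split}
\min\{\rho_f^I,\rho_f^O\}\le\delta\lambda_f(m_O/\delta)+\kappa\lambda_f(m_I)+g_f\mathbf1(f>m_I).
\end{equation}
Indeed, if $f\le m_I$ or $\alpha\theta\ge1$, the first two terms on the right sum to $\rho_f^I$. Otherwise $\kappa=1$, and we use the price that corresponds to the smaller entry in $g_f$. It remains to bound $\sum_{f>m_I}g_f$.

\emph{Case $q>\alpha/96$.} The second entry in $g_f$ is at most $96\min\{\pi_f,1/m_I\}$. Thus $g_f\le96\kappa\lambda_f(m_I)$ for $f>m_I$, and \eqref{b1} bounds the sum by $80640R$.

\emph{Case $q\le\alpha/96$.} Let $\cG_1=\{f:u_f\ge1/2\}$ and $\cG_2=\cF\setminus\cG_1$.

For $\cG_1$ and $p=1$, inequality \eqref{s1} meets the hypothesis of Lemma~\ref{choose} with $\eta=3/8$, $m=\alpha M$ and $R'=\alpha\theta R$. We obtain a set $\cE_1$ with
\[
|\cE_1|\le16\alpha M/3,\qquad \sum_{f\in\cG_1\setminus\cE_1}g_f\le2280R.
\]
This includes $\theta=0$, when the lemma shows that $\cG_1\setminus\cE_1$ is empty.

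For $\cG_2$ and $p=1/(8q)$, inequality \eqref{s2} meets the hypothesis with $\eta=1/4$, $m=M$ and $R'=R$. We obtain a set $\cE_2$ with
\[
|\cE_2|\le64qM\le2\alpha M/3,\qquad \sum_{f\in\cG_2\setminus\cE_2}g_f\le40960R.
\]
The two exceptional sets contain at most $\lfloor m_I\rfloor$ tasks together. Since $g_f$ is nonincreasing,
\[
\sum_{f>m_I}g_f\le\sum_{f\notin\cE_1\cup\cE_2}g_f\le43240R.
\]

In both cases, \eqref{b1} and \eqref{split} give $\Phi(6C)\le(420+840+80640)R\le10^5R$.\qed

\section*{Appendix C: Proof of Theorem~\ref{sym} and Remarks~\ref{sharp} and~\ref{avg}}
Here $\pi_f=\bar K/F$, so $F\min\{\pi_f,1/m\}=\Theta(\bar K/G(m/F))$. Constant factors in $m$ change this quantity only by constant factors. Dropping the indicators from $\Phi(C/6)$ gives the upper bound in \eqref{symlaw}.

For the lower bound, keep the tasks $f>0.6F$ in $\Phi(6C)$. There are at least $0.4F$ of them, and all satisfy $f>6C/I$. If $\delta\ge10\beta_c$, they also satisfy $f>6C/(\delta O)$, so all indicators equal one. If $\delta<10\beta_c$, then
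\[
\frac{\delta\bar K}{G(\beta_c/\delta)}\le\frac{\delta^2}{\beta_c}\le\frac{10}\alpha,
\qquad
\frac{\bar K}{\alpha\theta\,G(\alpha\beta_c)}\ge\frac1{1.1\,\alpha}.
\]
So omitting the $\delta$ term changes \eqref{symlaw} only by a constant factor. This proves \eqref{symlaw}.

If $\theta\le\min\{1+\beta_e,\alpha\}/\alpha^2$, use $G(\alpha\beta_c)\le\alpha G(\beta_c)$. It shows that the first entry of the minimum in \eqref{symlaw} is at least each term of the second. If $\theta\le1/(\alpha K)$, the first entry is at least $1/1.1$ and the second is at most $2$. Either condition gives \eqref{product}.

\emph{Remark~\ref{sharp}.} The upper bound is \eqref{zigbound}. As $K\to\infty$, all tasks are requested with probability tending to one. Fix a state $\A$ in which they are, and use it for every $\A^j$. Inequality \eqref{c1} with $s=1$, $t=F$ and $\theta=0$ gives $\sum_fh(\A,f,f)\le\alpha M$. For $st\le F$, average \eqref{c2} over random disjoint $s$-sets $\cD_1,\dots,\cD_t$ to get
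\[
\bar\ell(\A)\ge s\big(1-\alpha\beta_c-\beta_est/F-M/t\big).
\]
With $t=\lceil3M\rceil$ and $s=\lfloor F/(3\beta_et)\rfloor$, the right side is at least $(1-o(1))/(27\beta_e\beta_c)$.

\emph{Remark~\ref{avg}.} The schemes remain feasible. Inequalities \eqref{cutin} and \eqref{cutout} need only a finite budget in each state. Since $\delta=0$, the value of the budget enters Appendix B only in \eqref{s2}, through
\[
\E\Big[\sum\nolimits_{f'}h(\A,f,f')\ \Big|\ f\text{ is requested}\Big].
\]
Average $h$ and $\bar\ell$ over all relabelings of the tasks, which preserves \eqref{c1}--\eqref{c3}. This conditional mean is then the same for every $f$, and is at most $K\beta_e/\bar K$. For $K\le F$ this is at most $2\beta_e$, so the converse holds with $2\beta_e$ in place of $\beta_e$.

For $K>F$, fix the requests of the last $K-F$ devices. By Markov's inequality, they can be chosen so that the mean load and the mean total budget of the first $F$ devices both grow by a factor of at most three. The previous argument uses only the total budget, so it applies to these $F$ devices. Passing from $K$ to $F$ devices changes $\bar K$ by a constant factor.\qed

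\section*{Appendix D: Proof of Theorem~\ref{unc}}
Put $Q=1+\beta_e+K\beta_c$. Since $F\ge K^2$, all requests are distinct with probability at least $1/2$, and $K/2\le\bar K\le K$.

\emph{Achievability.} Plain multicast and the scheme of Section IV-A on outputs give load at most $\min\{K,1/\beta_c\}$. This is at most $4K/Q$ if $\beta_e\le1+K\beta_c$. Otherwise $\beta_e>1$ and $Q<2\beta_e$. Plain multicast or Lemma~\ref{simple}(b) then gives load at most $\min\{K,1/(\alpha\beta_c)\}+4K/Q$. All these placements are uncoded.

\emph{Converse.} By \eqref{product}, every policy has mean load $R=\Omega(K/G(\alpha\beta_c))$. It remains to show that uncoded placement forces
\begin{equation}\label{sumbound}
R\ge\frac K{40Q}.
\end{equation}

Fix a state $\A$, a set $\cS$ of devices and a trace of these devices. Let $J$ be the set of output bits of their requested tasks that are neither cached in $\cS$ nor in a block hit by $\cS$. Condition on $\psi$, $X$ and all output bits outside $J$, as in Appendix A. The caches of $\cS$ are then known. If the trace occurs without error, the message determines the bits in $J$. So if $|J|>nO\ell(\A)+\sqrt n$, this event has probability at most $2^{-\sqrt n}$. For each large $n$, we can thus fix a realization that satisfies Lemma~\ref{cut} and
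\begin{equation}\label{Jbound}
|J|\le nO\ell(\A)+\sqrt n\qquad\text{for all }\A\text{ and }\cS.
\end{equation}

Let $\A$ be uniform over the states with distinct requests, and put $R_0=\E\,\ell(\A)\le2R$. If $R_0\ge K/10$, then \eqref{sumbound} holds, so assume that $R_0<K/10$. Apply \eqref{cutin} to one device and the $F$ cyclic shifts of the task labels in $\A$, and average over $\A$. The mean fraction of its own task that the device hits is at most
\[
\alpha\beta_c+\alpha\theta R_0\le1/10+R_0/K\le1/5.
\]

Let $\cS$ be a uniformly random set of $s=\lceil K/(4Q)\rceil$ devices, independent of $\A$. Consider the output requested by a uniformly random member of $\cS$.
\begin{itemize}
\item The mean fraction hit by that member is at most $1/5$.
\item The mean fraction cached in $\cS$ is at most $s\beta_c$, because the task is uniform.
\item The mean fraction hit by the other members is at most $2(s-1)\beta_e/K$. This is trivial for $s=1$. Otherwise, each member hits at most $\beta_eL$ blocks of the other $K-1$ requested tasks, and each of those tasks is requested in $\cS$ with conditional probability $(s-1)/(K-1)$.
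\end{itemize}
Since $\beta_c\le1/10$ and $s-1\le K/(4Q)$, these fractions sum to at most
\[
\frac15+\frac1{10}+\frac{K\beta_c+2\beta_e}{4Q}\le\frac45.
\]
Hence $\E|J|\ge snO/5$. Letting $n\to\infty$ in \eqref{Jbound} gives $R_0\ge s/5\ge K/(20Q)$, which proves \eqref{sumbound}.

Finally, let $\alpha=\beta_e=\sqrt K$ and $\beta_c=1/(10\sqrt K)$. Then \eqref{zigbound} gives $R^*\le20$, while \eqref{sumbound} gives $R\ge\sqrt K/84$ for every uncoded placement.\qed

\end{document}
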